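\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{assumption*}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\title[The Bouncy Particle Sampler counted in events]
{Geometric Ergodicity of the Bouncy Particle Sampler, Counted in Events}
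\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convergence of the Bouncy Particle Sampler is usually measured in continuous
time, although the algorithm advances one event at a time. We study the Markov
chain of states visited at events. Under mild regularity conditions, this chain
is geometrically ergodic, and contracts $L^2$ in a single step, whenever the
refreshment rate lies between $\|\nabla^2U\|^{1/2}$ and $|\nabla U|$ up to
arbitrary constants, where $U$ is the potential. This window is exact for
potentials of order $|x|^\beta$, which need be neither convex nor radial. A
rate of order $|x|^\gamma$ gives geometric ergodicity if and only if
$\beta/2-1\le\gamma\le\beta-1$, and we find the stretched-exponential mixing
rates on both sides. Thus constant refreshment works precisely for tails
between exponential and Gaussian, although the continuous-time process also
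converges exponentially for thinner tails. Refreshing in proportion to
$|\nabla U|$ works for every $\beta>0$ and for $t$-distributions, with no
change of variable. With Gaussian velocities the chain is never geometrically
ergodic. Finally, we give a necessary and sufficient condition for the central
limit theorem for the estimator built from the event points.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bar\pi(\rd x)\propto\re^{-U(x)}\rd x$ be a probability measure on $\R^d$.
The Bouncy Particle Sampler (\textsf{BPS}) \cite{PdW,BVD} explores $\bar\pi$
with a particle that moves along straight lines. Its velocity changes at random
\emph{events}, either by a bounce off a level set of $U$ or by a refreshment.

Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite{DBD} proved that
\textsf{BPS} with a suitable constant refreshment rate is exponentially ergodic
for ``regular'' tails. When $U$ grows like $|x|^\beta$, this means
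$1\le\beta\le2$. They introduced position-dependent refreshment to reach
$\beta>2$, and used the change of variable of \cite{JG} for thick tails.
Durmus, Guillin and Monmarch\'e \cite{DGM} then showed that any constant rate
suffices for all $\beta>1$, so the Gaussian threshold appeared to be an
artefact of the proof. There are now also $L^2$ estimates \cite{ADNR,LW} and
subgeometric rates for thick tails \cite{ADW,RR}, in the latter paper with a
refreshment rate that decays at infinity. Exponential rates for thick tails are
known for modified processes whose speed depends on position \cite{BV,MN}.

All these rates are per unit of time. A unit of time in the tails may contain
a huge number of events, or almost none, and it is the events that have to be
computed. The states visited at events form a Markov chain, the \emph{jump
chain}. This chain plays three roles in \cite{DBD}. It is used to prove
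invariance, its invariant density gives the Lyapunov function, and it provides
an estimator that needs no integration along the path. Its own rate of
convergence is not examined there, nor, as far as we know, elsewhere. We ask:
\begin{quote}
\emph{For which targets and refreshment rates is the jump chain geometrically
ergodic?}
\end{quote}

The answer is that in the tails the refreshment rate should satisfy
\begin{equation}\label{eq:window}
\|\nabla^2U(x)\|^{1/2}\lesssim\lref(x)\lesssim|\nabla U(x)|.
\end{equation}
We prove that \eqref{eq:window} is sufficient for a class of targets that runs
from $t$-distributions to very thin tails. For potentials of power growth we
prove that it is also necessary, and we find the mixing rate when either
inequality fails. A constant rate satisfies \eqref{eq:window} exactly when
$1\le\beta\le2$. So, counted in events, the regular class of \cite{DBD} is
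sharp, and thin tails do require position-dependent refreshment. The same two
thresholds occur for Metropolis-adjusted Langevin and Hamiltonian algorithms
\cite{RT,LBBG}. For thick tails the change of clock is favourable. A particle
of unit speed cannot converge exponentially fast in time, but its jump chain is
geometrically ergodic if $\lref$ is comparable to $|\nabla U|$.

The closest earlier work is that of Agrawal, Bierkens, Kamatani and Roberts
\cite{ABKR}, who count events in a fluid limit of the transient phase for
convex potentials. They describe the rapid bouncing along level sets that lies
behind the left side of \eqref{eq:window}. They also observe that the
comparison with random walk Metropolis reverses at quadratic growth, and they
recommend balancing bounces against refreshments, as does \cite{BKR}. Lu and
Luo \cite{LL} bound the expected number of events for strongly log-concave
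targets with bounded Hessian. Our results concern instead the convergence of
the jump chain to equilibrium for a fixed target. We take $d\ge2$ throughout
and do not track the dependence of constants on $d$.

Section~\ref{sec:background} defines the jump chain and
Section~\ref{sec:main} states the results. Section~\ref{sec:aux} develops two
tools, a one-step energy inequality for upper bounds and an entropy inequality
for lower bounds. They are applied in Section~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

The letters $c,C$ denote positive constants that may depend on $d$, $U$ and
$\lref$ and may change between occurrences. We write $f\lesssim g$ for
$f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. In hypotheses on
functions of $x$, these relations are required only for large $|x|$. We put
$t_\pm=\max\{\pm t,0\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

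\subsection{Geometric ergodicity of Markov chains}
Let $Q$ be a Markov kernel with invariant probability $\mu$, and let
$\|\nu-\mu\|_\TV=\sup_A|\nu(A)-\mu(A)|$. We call $Q$ \emph{geometrically
ergodic} if for some $\rho<1$ we have $\|Q^n(z,\cdot)-\mu\|_\TV=O(\rho^n)$ for
$\mu$-almost every $z$. Let $\|Q\|_0$ be the operator norm of $Q$ on the
mean-zero functions in $L^2(\mu)$. Slower convergence is measured by
\[
\Delta_n:=\sup_A\int|Q^n(z,A)-\mu(A)|\,\mu(\rd z),
\]
which is twice the strong mixing coefficient of the stationary chain. Note that
$\Delta_n\le\|Q\|_0^n$.

\subsection{The Bouncy Particle Sampler and its jump chain}
Let $\psi$ be the uniform probability on $\Sd$, $\ZZ=\R^d\times\Sd$ and
$\pi=\bar\pi\otimes\psi$. For a refreshment rate $\lref:\R^d\to(0,\infty)$
define
\[
p(x,v)=\langle\nabla U(x),v\rangle,\qquad
a=\lref+p_+,\qquad b=\lref+p_-,\qquad m=\lref+|p|.
\]
In the notation of \cite{DBD}, $a$ and $b$ are $\bar\lambda(x,v)$ and
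$\bar\lambda(x,-v)$. Let $R(x)$ be the reflection in $\nabla U(x)^\perp$, or
the identity if $\nabla U(x)=0$. It preserves $\psi$ and changes the sign of
$p$. Put
\[
Rf(x,v)=f(x,R(x)v),\qquad \Pi f(x)=\int f(x,v)\,\psi(\rd v),\qquad
Kf=\frac{\lref\,\Pi f+p_+Rf}{a}.
\]
\textsf{BPS} is the process with generator $\langle v,\nabla_xf\rangle+a(Kf-f)$.

Its jump chain $\Theta_k=(X_k,V_k)$ is constructed from independent standard
exponential variables $E_k$. Given $\Theta_{k-1}=(x,v)$, set $X_k=x+\tau_kv$,
where $\int_0^{\tau_k}a(x+tv,v)\rd t=E_k$. With probability
$\lref(X_k)/a(X_k,v)$, the $k$th event is a refreshment and $V_k$ is drawn from
$\psi$. Otherwise it is a bounce and $V_k=R(X_k)v$. Since $a\ge p$,
\begin{equation}\label{eq:climb}
\int_0^ta(x+sv,v)\rd s\ge U(x+tv)-U(x).
\end{equation}
In particular $\tau_k$ is finite if $U$ tends to infinity. From now on $Q$ is
the kernel of this chain,
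\begin{equation}\label{eq:Q}
Qf(x,v)=\int_0^\infty\exp\Big\{-\int_0^ta(x+sv,v)\rd s\Big\}\,(aKf)(x+tv,v)\rd t.
\end{equation}
It has invariant probability $\mu=b\pi/\Lambda$, where $\Lambda=\pi(b)$ is the
mean number of events per unit time; see \cite{Costa,DBD} or
Lemma~\ref{lem:energy} below.

\section{Main results}\label{sec:main}

The following conditions are in force throughout. Table~\ref{tab:summary} shows
what the results say about the usual test cases.

\begin{assumption*}
\begin{gather}
0\le U\in C^2(\R^d),\quad \lim_{|x|\to\infty}U(x)=\infty,\quad
\text{$\lref$ is continuous and positive},\tag{A0}\label{A0}\\
\bar\pi(\lref+|\nabla U|)<\infty.\tag{A1}\label{A1}
\end{gather}
\end{assumption*}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&&\multicolumn{3}{c}{$U(x)=\langle x\rangle^\beta$}\\
\cmidrule{3-5}
&$t$-distributions&$0<\beta<1$&$1\le\beta\le2$&$\beta>2$\\
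\midrule
Continuous time, suitable constant $\lref$&No&No&Yes \cite{DBD}&Yes \cite{DGM}\\
\midrule
Jump chain, any constant $\lref$&No&No&Yes&No\\
&&$\alpha=\frac{\beta}{2-\beta}$&&$\alpha=\frac{2\beta}{3\beta-2}$\\[3pt]
Jump chain, $\lref$ as in \eqref{eq:universal}&Yes&Yes&Yes&Yes\\
Jump chain, Gaussian velocities, any $\lref$&No&No&No&No\\
\bottomrule
\end{tabular}
\medskip
\caption{Geometric ergodicity per unit time and per event. The last three rows
are proved here. Where $\alpha$ is given, $-\log\Delta_n\asymp n^\alpha$.}
\label{tab:summary}
\end{table}

\subsection{A window for the refreshment rate}

\begin{theorem}\label{thm:sufficient}
Suppose that $U$ satisfies one of the following conditions:
\begin{enumerate}
\item $\nabla U(x)\ne0$ for large $|x|$, and
$\|\nabla^2U(x)\|/|\nabla U(x)|^2\to0$ as $|x|\to\infty$;
\item $|\nabla U|\lesssim|x|^{-1}$, $\|\nabla^2U\|\lesssim|x|^{-2}$ and
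$\liminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle>d-1$.
\end{enumerate}
Suppose that $\lref$ satisfies \eqref{eq:window}, and that $\lref\asymp1/\ell$
for some Lipschitz function $\ell:\R^d\to(0,\infty)$. Then $\|Q\|_0<1$.
Moreover, for some $\rho<1$,
\begin{equation}\label{eq:pointwise}
\|Q^n((x,v),\cdot)-\mu\|_\TV\le C\re^{U(x)/2}\rho^n
\qquad\text{for all }(x,v)\in\ZZ,\ n\ge0.
\end{equation}
\end{theorem}

The constants in \eqref{eq:window} are arbitrary, so $\lref$ does not have to
be tuned above or below a threshold. By \eqref{eq:pointwise}, the chain forgets
a starting point $x$ in $O(1+U(x))$ events. One choice of rate covers every
target in the theorem.

\begin{corollary}\label{cor:universal}
If $U$ satisfies \textup{(a)} or \textup{(b)}, the conclusions of
Theorem~\ref{thm:sufficient} hold for every $\lambda_0>0$ with
\begin{equation}\label{eq:universal}
\lref(x)=\lambda_0\Big(|\nabla U(x)|+\frac1{1+|x|}\Big).
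\end{equation}
\end{corollary}

\begin{example}
Condition (a) holds for $U=\langle x\rangle^\beta$ with any $\beta>0$, and for
$U=\re^{|x|^2}$. Condition (b) holds for every multivariate $t$-distribution,
whatever its scale matrix and degrees of freedom.
\end{example}

\begin{remark}
The rate proposed in \cite[Theorem 3.2]{DBD} for thin tails is
$\lref=\lambda_0+|\nabla U|/\max\{1,|x|^\epsilon\}$, under the hypotheses
$|\nabla U|/|x|\to\infty$ and $|x|^\epsilon\|\nabla^2U\|/|\nabla U|\to0$. These
give (a), $\lref\lesssim|\nabla U|$ and
$\|\nabla^2U\|+|\nabla\lref|\lesssim\lref\lesssim\lref^2$. So
Theorem~\ref{thm:sufficient} applies to that scheme, with $\ell=1/\lref$.
\end{remark}

\subsection{Thin tails, thick tails and sharpness}
Each side of \eqref{eq:window} has a simple meaning. A particle that grazes a
convex level set bounces at a rate of order $\|\nabla^2U\|^{1/2}$ and loses no
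height until it is refreshed. Rare refreshment therefore wastes many bounces.
If instead $\lref\gg|\nabla U|$, the particle performs a random walk, and needs
about $(\lref/|\nabla U|)^2$ events to lower $U$ by one. The next theorem shows
that these two effects determine the rate of mixing.

\begin{theorem}\label{thm:sharp}
Let $\beta>0$, $-1\le\theta<\beta/2-1$ and $\gamma\in\R$. Suppose that
$U\in C^3(\R^d)$,
\begin{equation}\label{eq:power}
|\nabla U|\asymp|x|^{\beta-1},\qquad\|\nabla^2U\|\lesssim|x|^{\beta-2},\qquad
\|\nabla^3U\|\lesssim|x|^{\beta-2+\theta},
\end{equation}
and that $\lref\asymp|x|^\gamma$. Put
$\delta=\max\{0,\ \beta/2-1-\gamma,\ 2(\gamma-\beta+1)\}$.
\begin{enumerate}
\item The jump chain is geometrically ergodic if and only if $\|Q\|_0<1$, and
this holds if and only if
\[
\beta/2-1\le\gamma\le\beta-1,
\]
that is, $\delta=0$.
\item If $\delta>0$ and $\gamma>\theta$, then for all large $n$
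\begin{equation}\label{eq:stretched}
\exp\{-Cn^{\beta/(\beta+\delta)}\}\le\Delta_n\le
\exp\{-cn^{\beta/(\beta+\delta)}\}.
\end{equation}
\end{enumerate}
\end{theorem}

For $\gamma\le\theta$ the upper bound in \eqref{eq:stretched} remains true, but
we do not determine the exact exponent.

\begin{example}
If $U\in C^3$ agrees outside a ball with a positive function that is
homogeneous of degree $\beta$, then \eqref{eq:power} holds with $\theta=-1$.
The same is true for $U=\langle x\rangle^\beta$.
\end{example}

\begin{example}
Consider logistic regression with prior potential
$\sum_i(1+x_i^2/\sigma^2)^{\beta/2}$, where $\beta>2$. This example is used in
\cite{DGM} to illustrate that constant refreshment suffices in continuous time.
The first three derivatives of the log-likelihood are bounded, so
\eqref{eq:power} holds with $\theta=\max\{-1,2-\beta\}<0$. Hence for every
constant rate the jump chain has $-\log\Delta_n\asymp n^{2\beta/(3\beta-2)}$.
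\end{example}

\subsection{Gaussian velocities}
\textsf{BPS} is often run with standard normal velocities \cite{BVD}, and it
remains exponentially ergodic in continuous time for many targets \cite{DGM}.
For the jump chain this choice matters, because a fast particle bounces many
times before it is refreshed.

\begin{theorem}\label{thm:gaussian}
Replace $\psi$ by the standard normal law on $\R^d\setminus\{0\}$. For every
$U$ and $\lref$ satisfying \eqref{A0} and \eqref{A1}, we have
$\Delta_n\ge\exp\{-Cn^{2/3}\}$ for large $n$. In particular the jump chain is
not geometrically ergodic.
\end{theorem}

\subsection{A Central Limit Theorem}
We return to unit velocities. For $g:\ZZ\to\R$ with $\pi(|g|)<\infty$, a remark
in \cite[Section 4]{DBD} proposes estimating $\pi(g)$ by
\[
\hat g_n=\frac{\sum_{k=1}^ng(\Theta_k)/b(\Theta_k)}{\sum_{k=1}^n1/b(\Theta_k)}.
\]
The one-step contraction allows us to say exactly when this estimator converges
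at rate $\sqrt n$.

\begin{theorem}\label{thm:clt}
Under the hypotheses of Theorem~\ref{thm:sufficient}, the following are
equivalent:
\begin{enumerate}
\item $\Sigma(g):=\Lambda\,\pi\big((g-\pi(g))^2/b\big)$ is finite;
\item for some $\sigma_g^2<\infty$ and every initial distribution,
$\sqrt n\,(\hat g_n-\pi(g))\Rightarrow\mathcal N(0,\sigma_g^2)$;
\item for some initial distribution, the sequence $\sqrt n\,(\hat g_n-\pi(g))$
is tight.
\end{enumerate}
In that case, with $\rho_0=\|Q\|_0$,
\[
\frac{1-\rho_0}{1+\rho_0}\,\Sigma(g)\le\sigma_g^2\le
\frac{1+\rho_0}{1-\rho_0}\,\Sigma(g).
\]
\end{theorem}

We have $1/(2\lref)\le\Pi(1/b)\le1/\lref$. So if $g$ depends only on $x$,
condition (a) reads $\bar\pi((g-\bar\pi(g))^2/\lref)<\infty$. For a
$t$-distribution with $k$ degrees of freedom and the rate \eqref{eq:universal},
it holds for all bounded $g$ if and only if $k>1$.

\section{Auxiliary results}\label{sec:aux}

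We quote two results about a Markov chain $(\Theta_k)$ on a Polish space with
kernel $Q$ and invariant probability $\mu$.

\begin{thmx}[\cite{NT}; see also {\cite[Section 3]{Bradley}}]\label{thm:NT}
If $Q$ is geometrically ergodic, then
$\int\|Q^n(z,\cdot)-\mu\|_\TV\,\mu(\rd z)$, and hence $\Delta_n$, tends to zero
geometrically fast.
\end{thmx}

\begin{thmx}[\cite{GL}]\label{thm:GL}
If the chain is stationary and ergodic, and $f=F-QF$ with $F\in L^2(\mu)$, then
$n^{-1/2}\sum_{k=1}^nf(\Theta_k)\Rightarrow
\mathcal N\big(0,\mu(F^2)-\mu((QF)^2)\big)$.
\end{thmx}

Call a Borel function $h$ on $\ZZ$ \emph{regular} if $t\mapsto h(x+tv,v)$ is
locally Lipschitz for every $(x,v)$. Its derivative at $t=0$ exists
$\pi$-almost everywhere and is denoted by $Dh(x,v)$. If $h$ is regular and both
$h$ and $Dh-ph$ are in $L^1(\pi)$, then
\begin{equation}\label{eq:ibp}
\pi(Dh-ph)=0.
\end{equation}
Indeed, on almost every line both $h\re^{-U}$ and its derivative
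$(Dh-ph)\re^{-U}$ are integrable, so the derivative has integral zero. For
regular $h$ define the energy
\[
\EE(h)=\pi\big((Dh)^2/m\big)+\pi\big(\lref\,(h-\Pi h)^2\big).
\]

The Dirichlet form of continuous-time \textsf{BPS} vanishes on functions of
$x$, which is why its $L^2$ theory relies on hypocoercivity. A step of the jump
chain includes a flight of random length, and so it dissipates $Dh$ as well.

\begin{lemma}\label{lem:energy}
Let $f$ be bounded and Borel, and let $h=Qf$. Then $h$ is regular,
\begin{equation}\label{eq:ode}
Dh=a(h-Kf)\quad\pi\text{-a.e.},\qquad\mu(h)=\mu(f),
\end{equation}
and
\begin{equation}\label{eq:energy}
\EE(Qf)\le3\Lambda\big(\Var_\mu(f)-\Var_\mu(Qf)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $g=Kf$. Fix $(x,v)$ and let $A(t)=\int_0^ta(x+sv,v)\rd s$. By \eqref{eq:Q},
\[
h(x+sv,v)=\re^{A(s)}\int_s^\infty\re^{-A(t)}(ag)(x+tv,v)\rd t.
\]
Thus $h$ is regular and $Dh=a(h-g)$. Since $p=a-b$,
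\[
Dh-ph=bh-ag,\qquad D(h^2)-ph^2=a(h-g)^2-ag^2+bh^2 .
\]
Both right sides are integrable by \eqref{A1}. Applying \eqref{eq:ibp} to the
first identity gives $\pi(bh)=\pi(\lref\Pi f+p_+Rf)=\pi(bf)$. Applying it to
the second gives
\[
\pi(ag^2)-\pi(bh^2)=\pi\big(a(h-g)^2\big).
\]
As $g$ is a weighted mean of $\Pi f$ and $Rf$,
\[
ag^2=\lref(\Pi f)^2+p_+(Rf)^2-\lref(g-\Pi f)^2-p_+(g-Rf)^2 .
\]
Now $\pi(\lref(\Pi f)^2)\le\pi(\lref f^2)$ and $\pi(p_+(Rf)^2)=\pi(p_-f^2)$.
Therefore
\[
\pi(bf^2)-\pi(bh^2)\ge\pi\big(a(h-g)^2\big)+\pi\big(\lref(g-\Pi f)^2\big).
\]
To obtain \eqref{eq:energy}, use $(Dh)^2/m\le a(h-g)^2$ and
\[
\pi\big(\lref(h-\Pi h)^2\big)\le\pi\big(\lref(h-\Pi f)^2\big)
\le2\pi\big(a(h-g)^2\big)+2\pi\big(\lref(g-\Pi f)^2\big).\qedhere
\]
\end{proof}

We therefore need a Poincar\'e inequality for $\EE$. This is a kinetic
Poincar\'e inequality in the spirit of \cite{AAMN,LW}. As in \cite{BBCG}, we
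assemble it from a local estimate and an estimate at infinity.

\begin{lemma}\label{lem:glue}
Let $\omega:\R^d\to(0,1]$ be continuous and let $r_0>0$. Suppose that
$\pi(\omega mh^2)\le C\EE(h)$ for all bounded regular $h$ that vanish for
$|x|\le r_0$. Then for all bounded regular $h$,
\[
\pi\big(\omega m(h-h_B)^2\big)\le C'\EE(h),
\]
where $B=\{|x|<r_0+1\}$ and $h_B$ is the average of $h$ over $B\times\Sd$ with
respect to $\rd x\,\psi(\rd v)$.
\end{lemma}

\begin{proof}
For $x$ and $y=x+sv$ in $B$,
\[
\Pi h(y)-\Pi h(x)=(\Pi h-h)(y,v)+\int_0^sDh(x+tv,v)\rd t+(h-\Pi h)(x,v).
\]
Square this identity and integrate over $x,y\in B$. In polar coordinates around
$x$ we have $\rd y\le C\rd s\,\psi(\rd v)$, and the segment from $x$ to $y$
lies in $B$. By the Cauchy--Schwarz inequality and the translation invariance
of $\rd x$,
\[
\int_B\int_B(\Pi h(y)-\Pi h(x))^2\rd x\rd y
\le C\int_{B\times\Sd}\big[(Dh)^2+(h-\Pi h)^2\big]\rd x\,\psi(\rd v).
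\]
The left side equals $2|B|\int_B(\Pi h-h_B)^2\rd x$. The functions $\re^{-U}$,
$\lref$ and $m$ are bounded above and away from zero on $B\times\Sd$, so
\begin{equation}\label{eq:local}
\pi\big(\mathbf 1_B\,(h-h_B)^2\big)\le C\EE(h).
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $0$ for $|x|\le r_0$ and to $1$
outside $B$. By \eqref{eq:local}, $\EE(\chi(h-h_B))\le C\EE(h)$. Use the
hypothesis for $\chi(h-h_B)$ outside $B$, and \eqref{eq:local} inside $B$.
\end{proof}

For lower bounds we must show that the chain can stay in a remote set for many
steps. Since $Q$ is not reversible, proving $\|Q\|_0=1$ would not exclude
geometric ergodicity. We use instead an entropy estimate of the type introduced
by Donsker and Varadhan \cite{DV}. For $j\ge0$ and $k>0$ let
\[
H(j\,|\,k)=j\log(j/k)-j+k\ge0,
\]
with $0\log0=0$, and set $H(0\,|\,0)=0$. Elementary calculus gives
\begin{equation}\label{eq:H}
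j\log y\le k(y-1)+H(j\,|\,k)\quad(y>0),\qquad H(j\,|\,k)\le(j-k)^2/k .
\end{equation}
If $j$ is a bounded function of $v$ and $k>0$ does not depend on $v$, then
\begin{equation}\label{eq:Hmin}
\Pi H(j\,|\,\Pi j)=\Pi H(j\,|\,k)-H(\Pi j\,|\,k)\le\Pi H(j\,|\,k).
\end{equation}
In the next lemma, one may think of $w\pi$ as a measure that is held stationary
by altering the refreshments. The altered refreshments remove mass at rate $j$
and return it at rate $j'$, and $I/M$ is their entropy cost per event.

\begin{lemma}\label{lem:hold}
Let $w\ge0$ be bounded and regular, with $Rw=w$. Let $j,j'\ge0$ be bounded
Borel functions that vanish on $\{w=0\}$ and satisfy $j'-j=Dw$ and
$\Pi j=\Pi j'=:J$. Put
\[
I=\pi\big(H(j\,|\,\lref w)+H(j'\,|\,J)\big),\qquad M=\pi(wp_-+J).
\]
Suppose that $M>0$, and let $\nu=M^{-1}(wp_-+J)\,\pi$. If $\nu(A)=1$, then
$\nu Q^n(A)\ge\re^{-nI/M}$ for all $n\ge1$. If also $\nu\le L\mu$ for a
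constant $L$, then
\begin{equation}\label{eq:hold}
\Delta_n\ge L^{-1}\big(\re^{-nI/M}-\mu(A)\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $I<\infty$. For Borel $f$ bounded above and away from zero, let
\[
\Phi(f)=\pi(wp_-\log f+J\log\Pi f).
\]
We claim that $\Phi(Qf)\ge\Phi(f)-I$. Let $h=Qf$. By \eqref{eq:ode},
\[
-D\log h=p_+(Rf/h-1)+\lref(\Pi f/h-1).
\]
Apply \eqref{eq:ibp} to $w\log h$. Using $y-1\ge\log y$ for the bounce term and
\eqref{eq:H} for the refreshment term, we get
\begin{align*}
\pi\big((Dw-pw)\log h\big)
&=\pi\big(wp_+(Rf/h-1)\big)+\pi\big(\lref w(\Pi f/h-1)\big)\\
&\ge\pi\big(wp_+\log(Rf/h)\big)+\pi\big(j\log(\Pi f/h)\big)
-\pi\big(H(j\,|\,\lref w)\big).
\end{align*}
Since $Rw=w$, we have $\pi(wp_+\log Rf)=\pi(wp_-\log f)$. Also
$\pi(j\log\Pi f)=\pi(J\log\Pi f)$. Moving the terms in $\log h$ to the left
gives
\[
\pi\big((wp_-+j')\log h\big)\ge\Phi(f)-\pi\big(H(j\,|\,\lref w)\big).
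\]
By \eqref{eq:H} with $y=h/\Pi h$, we have
$\Pi(j'\log h)\le J\log\Pi h+\Pi H(j'\,|\,J)$. This proves the claim.

Take $f=\mathbf 1_A+\eta$ with $\eta>0$. Because $\nu(A)=1$, we have $f\ge1$
almost everywhere for $wp_-\pi$, and $\Pi f\ge1$ almost everywhere for
$J\bar\pi$. So $\Phi(f)\ge0$. Jensen's inequality and the claim give
\[
\log\nu(Q^nf)\ge\Phi(Q^nf)/M\ge-nI/M .
\]
Now let $\eta\to0$. Finally, \eqref{eq:hold} follows from
$\nu Q^n(A)-\mu(A)\le L\Delta_n$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\beta,\delta>0$. Suppose that for every large $r$ the objects in
Lemma~\ref{lem:hold} can be chosen so that
\[
I/M\le C_1r^{-\delta},\qquad\mu(A)\le\re^{-2c_1r^\beta},\qquad
M^{-1}\sup_{\ZZ}(w+J/\lref)\le\re^{C_1r^\beta},
\]
with $c_1,C_1>0$ independent of $r$. Then
$\Delta_n\ge\exp\{-Cn^{\beta/(\beta+\delta)}\}$ for large $n$.
\end{lemma}

\begin{proof}
We have $\rd\nu/\rd\mu=\Lambda(wp_-+J)/(Mb)\le\Lambda(w+J/\lref)/M$, so we may
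take $L=\Lambda\re^{C_1r^\beta}$. Choose $r$ so that
$C_1nr^{-\delta}=c_1r^\beta$. Then \eqref{eq:hold} gives
$\Delta_n\ge L^{-1}(\re^{-c_1r^\beta}-\re^{-2c_1r^\beta})\ge\re^{-Cr^\beta}$.
\end{proof}

\begin{remark}\label{rem:gauss}
The proofs of \eqref{eq:ibp}, \eqref{eq:ode} and Lemmas~\ref{lem:hold} and
\ref{lem:lower} use only that $\psi$ is a rotation-invariant law on
$\R^d\setminus\{0\}$ with finite first moment. They therefore apply to Gaussian
velocities.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

\subsection{A Hardy inequality}
The estimate at infinity comes from an integration by parts against a bounded
multiplier. Its second component, $\varphi_2$ below, is a truncation of $p$
similar to the one in the Lyapunov function of \cite{DGM}.

\begin{lemma}\label{lem:hardy}
Under the hypotheses of Theorem~\ref{thm:sufficient} there is $r_0$ such that
$\pi(mh^2)\le C\EE(h)$ for all bounded regular $h$ that vanish for
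$|x|\le r_0$.
\end{lemma}

\begin{proof}
All pointwise estimates are for $|x|\ge r_0$, with $r_0$ large. Let
$\xi=\nabla U/|\nabla U|$ in case (a) and $\xi=x/|x|$ in case (b). Put
\[
\varphi_1=\langle\xi,v\rangle,\qquad
\varphi_2=\max\{-1,\min\{1,\ell p\}\},\qquad W_i=p\varphi_i-D\varphi_i .
\]
We first show that $|W_1|\lesssim m$, and that
\begin{equation}\label{eq:W}
W_1\ge\lref W\quad\text{for a function $W$ with $|W|\le C_0$ and
$\Pi W\ge c_0>0$.}
\end{equation}

\emph{Case (a).} Here $p\varphi_1=|\nabla U|\langle\xi,v\rangle^2$. By
\eqref{eq:window},
\[
|D\varphi_1|\le\frac{\|\nabla^2U\|}{|\nabla U|}
\lesssim\lref\,\frac{\|\nabla^2U\|^{1/2}}{|\nabla U|}=o(\lref).
\]
Since $|\nabla U|\ge c\lref$ and $\Pi(\langle\xi,v\rangle^2)=1/d$, we can take
$W=c(\langle\xi,v\rangle^2-1/(2d))$.

\emph{Case (b).} As $\ell$ is Lipschitz, $\lref\gtrsim1/|x|$. Together with
\eqref{eq:window} this gives $\lref\asymp1/|x|$. We have $|W_1|\lesssim1/|x|$
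and
\[
\Pi W_1=\frac{\langle\xi,\nabla U\rangle-\operatorname{div}\xi}{d}
=\frac{\langle x,\nabla U\rangle-(d-1)}{d\,|x|}\gtrsim\frac1{|x|}.
\]
So we can take $W=W_1/\lref$.

Write $\sigma^2(x)=\Pi((h-\Pi h)^2)$. Expanding $h$ around $\Pi h$ gives
\[
\Pi(Wh^2)\ge c_0(\Pi h)^2-2C_0|\Pi h|\sigma-C_0\sigma^2
\ge\tfrac12c_0\Pi(h^2)-C\sigma^2 .
\]
Next, $p\varphi_2\ge|p|-1/\ell$. The derivative $D\varphi_2$ vanishes almost
everywhere on $\{|\ell p|\ge1\}$, and elsewhere
\[
|D\varphi_2|\le\ell\|\nabla^2U\|+\operatorname{Lip}(\ell)/\ell\lesssim\lref .
\]
Hence $W_2\ge|p|-C\lref$ and $|W_2|\lesssim m$. With \eqref{eq:W}, it follows
that for a small fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:coercive}
\Pi\big((W_1+\varepsilon W_2)h^2\big)\ge c\,\Pi(mh^2)-C\lref\sigma^2 .
\end{equation}

We may assume $\EE(h)<\infty$, and $\pi(mh^2)<\infty$ by \eqref{A1}. So
\eqref{eq:ibp} applies to $(\varphi_1+\varepsilon\varphi_2)h^2$ and yields
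\[
\pi\big((W_1+\varepsilon W_2)h^2\big)
=2\pi\big((\varphi_1+\varepsilon\varphi_2)\,h\,Dh\big)
\le4\,\pi(mh^2)^{1/2}\EE(h)^{1/2}.
\]
By \eqref{eq:coercive},
$c\,\pi(mh^2)\le C\EE(h)+4\pi(mh^2)^{1/2}\EE(h)^{1/2}$, which implies the
lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sufficient}}

\subsubsection*{Contraction}
Let $f$ be bounded. Since $b\le m$, Lemma~\ref{lem:hardy} and
Lemma~\ref{lem:glue} with $\omega=1$ give $\Var_\mu(Qf)\le C\EE(Qf)$. By
\eqref{eq:energy},
\[
\Var_\mu(Qf)\le C\big(\Var_\mu(f)-\Var_\mu(Qf)\big).
\]
Bounded functions are dense in $L^2(\mu)$, so $\|Q\|_0^2\le C/(1+C)<1$.

To deduce \eqref{eq:pointwise}, we show that the law of $\Theta_N$ has a
controlled density with respect to $\mu$, apart from an exponentially small
part. After multiplying $\ell$ by a constant, we may assume
$\operatorname{Lip}(\ell)\le1/2$. By continuity and positivity, the relations
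$\lref\asymp1/\ell$ and $\|\nabla^2U\|\lesssim\ell^{-2}$ hold on all of $\R^d$.

\subsubsection*{A bound on $\ell$}
Outside a fixed ball we have $1/\ell\lesssim|\nabla U|$. Along the flow
$\dot y=-\nabla U(y)/|\nabla U(y)|$ in this region,
$|\frac{\rd}{\rd t}\log\ell(y)|\le-C\frac{\rd}{\rd t}U(y)$. The flow stays in a
compact sublevel set of $U$, so it reaches the ball in finite time. Hence
\begin{equation}\label{eq:ell}
1/\ell(x)\le C\re^{CU(x)},\qquad x\in\R^d.
\end{equation}

\subsubsection*{Consecutive refreshments are frequent}
Call the $k$th event a \emph{long refreshment} if it is a refreshment and
$\tau_k\ge\ell(X_{k-1})/2$. Suppose that $p(x,v)\le0$. For $0\le t\le\ell(x)$
we have $\ell(x+tv)\asymp\ell(x)$, and the Hessian bound gives
$p(x+tv,v)\le C/\ell(x)$. Thus $a\asymp\lref\asymp1/\ell(x)$ on this segment.
So from $(x,v)$ the next event is a long refreshment with probability at least
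some $\varepsilon_0>0$ that does not depend on $(x,v)$.

After a bounce $p\le0$, and after a refreshment $p\le0$ with conditional
probability at least $1/2$. Let $G_k$ be the set of trajectories on which event
$k-1$ is a refreshment and event $k$ is a long refreshment. Then $G_3$ has
probability at least $\varepsilon_0^2/4$ from every initial state. Fix an
initial state $z=(x,v)$ and let
\[
\Gamma_N=(G_2\cup\dots\cup G_N)\cap\{E_1+\dots+E_N\le2N\}.
\]
The Markov property and Chernoff's bound give
$\mathbb P^z(\Gamma_N^c)\le C\re^{-cN}$. By \eqref{eq:climb}, on $\Gamma_N$ we
have $U(X_k)\le U(x)+2N$ for all $k\le N$.

\subsubsection*{Consecutive refreshments produce a density}
Condition on event $k-1$ being a refreshment at $X_{k-1}=x'$, so that $V_{k-1}$
has law $\psi$. By polar coordinates and \eqref{eq:climb}, the conditional law
of $\Theta_k$ restricted to $G_k$ is at most
\[
C\,\mathbf 1\{|y-x'|\ge\ell(x')/2\}\,
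\frac{\lref(y)\,\re^{U(x')-U(y)}}{|y-x'|^{d-1}}\rd y\,\psi(\rd v')
\le C\re^{CU(x')}\mu(\rd y,\rd v').
\]
The inequality uses \eqref{eq:ell} and $\lref\le b$. Sum over $k\le N$, and use
the Markov property at step $k$ and the invariance of $\mu$. This gives
\[
\mathbb P^z(\Theta_N\in\cdot\,,\ \Gamma_N)\le CN\re^{C(U(x)+2N)}\mu .
\]
Consequently, for $n\ge N$,
\[
\|Q^n(z,\cdot)-\mu\|_\TV\le C\re^{-cN}+CN\re^{C(U(x)+2N)}\|Q\|_0^{\,n-N}.
\]
Take $N=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small. The right side
is then at most $C_2\re^{C_2U(x)}\rho_1^n$ for some $C_2\ge1$ and $\rho_1<1$.
The left side is at most $1$, so we may raise this bound to the power
$1/(2C_2)$. This proves \eqref{eq:pointwise}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
In both cases $\|\nabla^2U\|\lesssim|\nabla U|^2$ outside a ball, so
$1/|\nabla U|$ has bounded gradient there. Integrating along rays gives
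$|\nabla U|\gtrsim1/|x|$. Hence $\lref\asymp|\nabla U|$, and \eqref{eq:window}
holds. The function $\ell=1/\lref$ is locally Lipschitz, and
$|\nabla\lref|\lesssim\|\nabla^2U\|+(1+|x|)^{-2}\lesssim\lref^2$ almost
everywhere. So $\ell$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Following the flow $\dot y=-\nabla U/|\nabla U|$ from a distant point $x$ for
time $|x|/2$ lowers $U$ by at least $c|x|^\beta$. As $U\ge0$ and
$|\nabla U|\lesssim|x|^{\beta-1}$, we obtain
\begin{equation}\label{eq:tails}
U(x)\asymp|x|^\beta,\qquad\mu(|x|\ge r/2)\le\re^{-cr^\beta}
\end{equation}
for large $|x|$ and $r$.

\subsubsection*{Upper bounds}
Let $\tilde\gamma$ be the point of $[\beta/2-1,\beta-1]$ nearest to $\gamma$.
Put $\tilde\lambda=\langle x\rangle^{\tilde\gamma}$ and
$\tilde m=\tilde\lambda+|p|$. Since $\tilde\gamma>-1$, the function
$1/\tilde\lambda$ is Lipschitz. Thus $U$ and the rate $\tilde\lambda$ satisfy
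the hypotheses of Theorem~\ref{thm:sufficient}, case (a). If $\delta=0$, so do
$U$ and $\lref$. In that case $\|Q\|_0<1$ and the chain is geometrically
ergodic.

Let $\delta>0$ and put $u=\langle x\rangle^{-|\gamma-\tilde\gamma|}$. Then
$\langle x\rangle^{-\delta}$ equals $u$ if $\gamma<\tilde\gamma$, and $u^2$ if
$\gamma>\tilde\gamma$. In either case, on all of $\ZZ$,
\begin{equation}\label{eq:weights}
u\tilde\lambda\lesssim\lref,\qquad um\lesssim\tilde m,\qquad
\langle x\rangle^{-\delta}m\lesssim u\tilde m .
\end{equation}
Let $h$ be bounded and regular, and vanish for $|x|\le r_0$. Apply
Lemma~\ref{lem:hardy}, for the rate $\tilde\lambda$, to $u^{1/2}h$. The first
two relations in \eqref{eq:weights} give
\[
\pi(u\tilde mh^2)\le C\EE(h)
+C\pi\Big(\frac{u\tilde mh^2}{\langle x\rangle^2\tilde m^2}\Big).
\]
Since $\langle x\rangle\tilde m\ge\langle x\rangle^{\beta/2}$, the last term
can be absorbed into the left side once $r_0$ is large. By the third relation,
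Lemma~\ref{lem:glue} applies with $\omega=\langle x\rangle^{-\delta}$. Split
$\mu((h-h_B)^2)$ at $|x|=r$ and use \eqref{eq:tails}. For every regular $h$
with values in $[0,1]$ and all large $r$, this gives
\[
\Var_\mu(h)\le Cr^\delta\EE(h)+\re^{-cr^\beta}.
\]
This is a weak Poincar\'e inequality, and we use it as in \cite{RW,ALPW}. Let
$y_n=\Var_\mu(Q^n\mathbf 1_A)$. By \eqref{eq:energy},
$y_{n+1}\le Cr^\delta(y_n-y_{n+1})+\re^{-cr^\beta}$. By induction,
\[
y_n\le\Big(\frac{Cr^\delta}{1+Cr^\delta}\Big)^n+\re^{-cr^\beta}.
\]
Take $r=n^{1/(\beta+\delta)}$. Since $\Delta_n^2\le\sup_Ay_n$, the upper bound
in \eqref{eq:stretched} follows.

For the lower bounds we use Lemma~\ref{lem:lower} with $A=B\times\Sd$, where
$B\subset\{r/2\le|x|\le3r/2\}$ is a ball. Fix a smooth function with values in
$[0,1]$ that is supported in the open unit ball and equals $1$ on the
concentric ball of radius $1/2$. Let $\chi$ be this function translated and
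rescaled to $B$. Constants below do not depend on $r$.

\subsubsection*{Case $\gamma>\beta-1$}
Let $B$ have radius $r/2$ and centre on the sphere $\{|x|=r\}$. Put
\[
w=\chi^2\re^U,\qquad j=\lref w+(Dw)_-,\qquad j'=\lref w+(Dw)_+ .
\]
Since $Dw$ is odd in $v$, we have $\Pi j=\Pi j'$. Also
$|Dw|\lesssim r^{\beta-1}\chi\re^U$. By \eqref{eq:Hmin} with $k=\lref w$, and
then \eqref{eq:H},
\[
I\le\pi\Big(\frac{(Dw)^2}{\lref w}\mathbf 1_{\{w>0\}}\Big)
\lesssim r^{2\beta-2-\gamma}|B|,\qquad M\ge\pi(\lref w)\gtrsim r^\gamma|B|.
\]
So $I/M\lesssim r^{-\delta}$. The other two hypotheses of
Lemma~\ref{lem:lower} follow from \eqref{eq:tails}. This proves the lower bound
in \eqref{eq:stretched}.

\subsubsection*{Case $\gamma<\beta/2-1$}
We construct a measure concentrated on grazing velocities that is almost
stationary without refreshment. Put $\kappa=r^{\beta/2-1}$, which will be the
order of its bounce rate.

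We first find a place where the level sets are convex. Let $x_r$ minimise $U$
over $\{|x|\ge r\}$. For large $r$ this region contains no critical point, so
$|x_r|=r$ and $\nabla U(x_r)$ is a positive multiple of $x_r$. For a unit
vector $y\perp x_r$, the function $t\mapsto U(x_r\cos t+ry\sin t)$ has a
minimum at $0$. Therefore
\begin{equation}\label{eq:convex}
\langle y,\nabla^2U(x_r)y\rangle\ge|\nabla U(x_r)|/r\gtrsim\kappa^2 .
\end{equation}
Let $\xi=\nabla U/|\nabla U|$ and write $v=v_1\xi+v_2$, where
$v_1=\langle v,\xi\rangle$ and $v_2\perp\xi$. Define
\[
q(x,v)=\langle v_2,\nabla^2U(x)v_2\rangle+\kappa^2v_1^2 .
\]
On $\{r/2\le|x|\le3r/2\}$, \eqref{eq:power} gives
\[
|\nabla U|\asymp r\kappa^2,\qquad\|\nabla^2U\|\lesssim\kappa^2,\qquad
\|\nabla^3U\|\lesssim\kappa^2r^\theta,\qquad
\|\nabla\xi\|\lesssim r^{-1}\le r^\theta .
\]
Hence $|\nabla_xq|\lesssim\kappa^2r^\theta$ there. By \eqref{eq:convex},
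$q(x_r,v)\asymp\kappa^2$. So we can fix $\varepsilon\in(0,1/2)$, independent of
$r$, such that $q\asymp\kappa^2$ on $B\times\Sd$, where $B$ is the ball with
centre $x_r$ and radius $\varepsilon r^{-\theta}$.

On $B\times\Sd$ put
\[
s=\frac{p^2}{2q},\qquad w=\chi^2\re^{U-s},\qquad j=(Dw)_-,\qquad j'=(Dw)_+,
\]
and extend $w,j,j'$ by zero. The functions $q$ and $p^2$ are unchanged by
$v\mapsto R(x)v$ and by $v\mapsto-v$. Thus $Rw=w$, $Dw$ is odd in $v$, and
$\Pi j=\Pi j'$.

The choice of $s$ cancels the leading term of $Dw$. Indeed,
$Dp=\langle v,\nabla^2U\,v\rangle$ satisfies
$|Dp-q|\lesssim\kappa^2|v_1|\asymp|p|/r$, so
\[
|D(U-s)|=\Big|\frac{p\,(q-Dp)}{q}+s\,\frac{Dq}{q}\Big|\lesssim sr^\theta .
\]
Since $|\nabla\chi|\lesssim r^\theta$, it follows that
\begin{equation}\label{eq:Dw}
|Dw|\lesssim r^\theta\chi\,(1+s)\,\re^{U-s}.
\end{equation}

We have $s\asymp r^\beta v_1^2$. Under $\psi$, the density of $v_1$ is bounded
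above and away from zero on $[-1/2,1/2]$. So for each fixed $k\ge0$, uniformly
on $B$,
\begin{equation}\label{eq:moments}
\Pi(s^k\re^{-s})\asymp r^{-\beta/2},
\end{equation}
the contribution of $|v_1|>1/2$ being exponentially small in $r^\beta$. As
$|p|\asymp\kappa s^{1/2}$, we obtain
\[
M\ge\pi(wp_-)=\tfrac12\pi(w|p|)\gtrsim\kappa\,r^{-\beta/2}|B|.
\]

We turn to $I$. Where $w>0$, \eqref{eq:Dw} gives
$j/(\lref w)\lesssim r^{\theta-\gamma}(1+s)/\chi$. Since $\chi\log(1/\chi)$ is
bounded,
\[
H(j\,|\,\lref w)\le\lref w+j\Big(\log\frac{j}{\lref w}\Big)_+
\lesssim(r^\gamma+r^\theta\log r)(1+s)^2\re^{U-s}.
\]
For the other term, use \eqref{eq:Hmin} with $k=r^{\theta-\beta/2}\re^U$. By
\eqref{eq:Dw} and \eqref{eq:moments}, $j'/k\lesssim r^{\beta/2}$ and
$J\lesssim k$. Hence
\[
\Pi H(j'\,|\,J)\le k+J\log(Cr^{\beta/2})\lesssim r^{\theta-\beta/2}\re^U\log r .
\]
Integrating over $B\times\Sd$ gives
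$I\lesssim(r^\gamma+r^\theta\log r)\,r^{-\beta/2}|B|$. Therefore
\[
I/M\lesssim(r^\gamma+r^\theta\log r)/\kappa .
\]
If $\gamma>\theta$, this is $O(r^{-\delta})$. If $\gamma\le\theta$, it is
$O(r^{-\delta'})$ with $\delta'=(\beta/2-1-\theta)/2>0$. The remaining
hypotheses of Lemma~\ref{lem:lower} follow from \eqref{eq:tails},
\eqref{eq:Dw} and $M\ge r^{-C}$. This proves the lower bound in
\eqref{eq:stretched} for $\gamma>\theta$, and the same bound with $\delta'$ in
place of $\delta$ for $\gamma\le\theta$.

Thus $\Delta_n$ does not decay geometrically whenever $\delta>0$. It follows
that $\|Q\|_0=1$ and, by Theorem~\ref{thm:NT}, that the chain is not
geometrically ergodic.\qed

\begin{remark}
Suppose that $U$ satisfies condition (b) of Theorem~\ref{thm:sufficient} and
that $\lref$ is constant. The construction for $\gamma>\beta-1$ applies with
$\beta=\gamma=0$. It gives $I/M\lesssim r^{-2}$ and $\mu(A)\to0$, and we may
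take $L=r^C$ because $U\lesssim\log|x|$. With $r=C\sqrt n$, \eqref{eq:hold}
yields $\Delta_n\ge n^{-C}$ for large $n$. This is the negative entry for
$t$-distributions in the second row of Table~\ref{tab:summary}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gaussian}}
By Remark~\ref{rem:gauss} we may use Lemma~\ref{lem:lower}. Let
$A=\{r\le|v|\le r+1\}$, $w=\mathbf 1_A$ and $j=j'=0$. Then $Dw=0$, $Rw=w$ and
\[
I=\bar\pi(\lref)\,\pi(A),\qquad
M=\pi(wp_-)\asymp r\,\bar\pi(|\nabla U|)\,\pi(A),\qquad
\mu(A)\lesssim r\,\pi(A).
\]
Also $\re^{-r^2}\le\pi(A)\le\re^{-r^2/4}$ for large $r$. So
Lemma~\ref{lem:lower} applies with $\beta=2$ and $\delta=1$. The last assertion
follows from Theorem~\ref{thm:NT}.\qed

\subsection{Proof of Theorem~\ref{thm:clt}}
Put $f=(g-\pi(g))/b$ and $S_n=\sum_{k=1}^nf(\Theta_k)$. Then $\mu(f)=0$,
$\Lambda^2\mu(f^2)=\Sigma(g)$ and
\[
\sqrt n\,(\hat g_n-\pi(g))=\frac{n^{-1/2}S_n}{n^{-1}\sum_{k=1}^n1/b(\Theta_k)}.
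\]
The stationary chain is ergodic because $\rho_0<1$, so in stationarity the
denominator tends to $\mu(1/b)=1/\Lambda$. By \eqref{eq:pointwise}, under any
initial distribution the law of $(\Theta_{N+k})_{k\ge0}$ tends to the
stationary law in total variation as $N\to\infty$. The first $N$ terms of each
sum are negligible as $n\to\infty$. So the denominator always tends to
$1/\Lambda$ in probability, and neither the tightness nor the weak limit of
$n^{-1/2}S_n$ depends on the initial distribution. We may therefore assume
stationarity.

Suppose that (a) holds. Then $F=\sum_{k\ge0}Q^kf$ converges in $L^2(\mu)$ and
$f=F-QF$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Theorem~\ref{thm:GL}
gives (b), with
\[
\sigma_g^2=\Lambda^2(\|F\|-\|QF\|)(\|F\|+\|QF\|).
\]
The bounds on $\sigma_g^2$ follow from $\|QF\|\le\rho_0\|F\|$ and
$\|F\|-\|QF\|\le\|f\|\le\|F\|+\|QF\|$. Clearly (b) implies (c).

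Suppose that (c) holds. We use the operator representation of characteristic
functions that goes back to Nagaev \cite{Nagaev}. Let $P$ be the projection
onto constants in complex $L^2(\mu)$, let $M_t$ be multiplication by
$\re^{\mathrm itf}$, and let $\phi(t)=\mu(\re^{\mathrm itf})$. Fix
$\rho\in(\rho_0,1)$. Then $T=P+(Q-P)/\rho$ is a contraction, and
$Q=(1-\rho)P+\rho T$. Since $\|PM_tP\|=|\phi(t)|$, expanding the product gives
\[
\|QM_tQ\|\le1-(1-\rho)^2(1-|\phi(t)|).
\]
Hence
\[
|\mathbb E\,\re^{\mathrm itS_n}|=|\mu((QM_t)^n1)|
\le\exp\{-\lfloor n/2\rfloor(1-\rho)^2(1-|\phi(t)|)\}.
\]
By tightness there is $t_0>0$ such that the left side is at least $1/2$ at
$t=t_0/\sqrt n$, for all $n$. Let $Y,Y'$ be independent copies of
$f(\Theta_0)$. Then
\[
n\,\mathbb E\big[1-\cos\big(t_0(Y-Y')/\sqrt n\big)\big]
=n\big(1-|\phi(t_0/\sqrt n)|^2\big)
\]
is bounded in $n$. By Fatou's lemma, $\mathbb E(Y-Y')^2<\infty$. So
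$f\in L^2(\mu)$, which is (a).\qed

\end{document}
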